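# A short proof of the variational maximum principle for initial-boundary control of a semi-linear hyperbolic system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Arguchintsev's necessary optimality condition for control of the initial data of a one-dimensional diagonal semi-linear hyperbolic system with everywhere distinct characteristic speeds. No assumptions are added to the original ones. The varied state is compared with a function assembled from decoupled ordinary differential equations along characteristics. One uniform estimate and one exact identity then give the result. The argument also covers boundary controls, and an example shows its terms explicitly.

**Keywords:** optimal control; hyperbolic systems; variational maximum principle; needle variation

**AMS Subject Classifications:** 49K20; 93C20

## 1. Introduction

In many models of waves, chemical reactors and populations, a first-order hyperbolic system can be influenced only through its initial or boundary data. Optimal controls of this kind satisfy a linearized maximum principle [6,7], but the pointwise principle of Pontryagin can fail [12]. Arguchintsev found a substitute: almost every value of an optimal control solves an auxiliary problem for ordinary differential equations along characteristics. This is Theorem 3.1 of [4]; see also [1,3] and the paper with Poplevko [5]. Srochko [11] had obtained a condition of similar form for distributed controls.

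The proof outlined in [4] studies the state increment $\Delta x$ caused by a needle variation of width $\varepsilon$. This increment is $O(\varepsilon)$ only outside certain characteristic bands. The band terms of the cost increment must therefore be separated and transformed. The large components of $\Delta x$ must then be freed from their dependence on the other components and on neighbouring characteristics.

Here we solve the auxiliary equations first, on every characteristic of the bands, and assemble the solutions into a function $z$. The varied state differs from $z$ by $O(\varepsilon)$ in all components and on the whole domain. This is the only estimate of the varied state that we need. The auxiliary functional enters the cost increment exactly, so no limit is taken in the auxiliary equations. The comparison just made is with the argument as described in [4]; we have not seen the full texts of [1,3,5].

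The theorem, the needle variation and the auxiliary equations come from [4]. Exact increment formulas are an established tool for these problems; see [2]. Approximation of a concentrated perturbation by separate nonlinear waves is familiar from Rauch and Reed [10], and $z$ is one step of the Jacobi form of waveform relaxation [9]. Integration across a transversal family of characteristics is also standard; see, for example, [8]. Our contribution is the short derivation obtained by combining these ideas.

## 2. Problem statement

Let $S=[s_0,s_1]$, $T=[t_0,t_1]$ and $P=S\times T$. The state $x(s,t)\in E^n$ satisfies

$$D_ix_i=f_i(x,s,t),\qquad D_i=\partial_t+a_i(s,t)\,\partial_s,\qquad i=1,\dots,n. \tag{1}$$

We write $Dx=(D_1x_1,\dots,D_nx_n)$. Let $x^+$ and $x^-$ collect the components with $a_i>0$ and $a_i<0$. The data are

$$x(s,t_0)=p(u(s),s),\quad x^+(s_0,t)=g^{(1)}(u^{(1)}(t),t),\quad x^-(s_1,t)=g^{(2)}(u^{(2)}(t),t). \tag{2}$$

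Admissible controls $u,u^{(1)},u^{(2)}$ are bounded measurable functions with values in arbitrary sets $U\subset E^r$, $U^{(1)}\subset E^{r_1}$, $U^{(2)}\subset E^{r_2}$.

Let $\Gamma$ be the union of the sides $t=t_1$, $s=s_0$ and $s=s_1$, with length element $d\sigma$. On these sides let $G(x,s,t)$ equal $\varphi(x,s)$, $\varphi_0(x^-,t)$ and $\varphi_1(x^+,t)$, respectively. The cost to be minimized is

$$J(u)=\int_\Gamma G(x,s,t)\,d\sigma+\iint_P\Phi(x,s,t)\,ds\,dt. \tag{3}$$

We use the assumptions of [4], except that the derivatives of the cost integrands need not be globally bounded.

- **(A1)** Each $a_i\in C^1(P)$ is everywhere negative, identically zero or everywhere positive. For $i\ne j$, $a_i\neq a_j$ at every point of $P$.
- **(A2)** The functions $p,g^{(1)},g^{(2)}$ are continuous in the control and measurable in the other variable. Admissible controls give bounded data (2).
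- **(A3)** The functions $f,\Phi,\varphi,\varphi_0,\varphi_1$ and their derivatives in $x$ are continuous, and $f_x$ is bounded.

*Characteristic coordinates.* Extend each $a_i$ to $\mathbb R\times T$ as a $C^1$ function of the same sign, bounded together with its first derivatives. Let $s=s_i(\xi,t)$ solve $ds/dt=a_i(s,t)$ with $s_i(\xi,t_0)=\xi\in\mathbb R$. We call this curve the $i$-characteristic with label $\xi$. Since $s$ is monotone on it, its intersection with $P$ is connected. The derivative

$$\rho_i=\frac{\partial s_i}{\partial\xi}=\exp\int_{t_0}^t\partial_sa_i(s_i(\xi,\tau),\tau)\,d\tau$$

lies between two positive constants. Hence the label $\ell_i(s,t)$ of the $i$-characteristic through $(s,t)$ is a $C^1$ function. Regarding $\rho_i$ as a function of $(s,t)$, we have

$$D_i\ell_i=0,\qquad \partial_s\ell_i=1/\rho_i,\qquad D_i\rho_i=\rho_i\,\partial_sa_i. \tag{4}$$

The $i$-characteristics leave $P$ through a part $\Gamma_i$ of $\Gamma$. It consists of the side $t=t_1$, together with $s=s_0$ if $a_i<0$, or $s=s_1$ if $a_i>0$. The function $G$ involves $x_i$ only on $\Gamma_i$. Put $\kappa_i=1$ on $t=t_1$ and $\kappa_i=|a_i|$ on the rest of $\Gamma_i$. By (4), the substitution $\xi=\ell_i(s,t)$ gives

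$$ds\,dt=\rho_i\,d\xi\,dt\ \text{ in }P,\qquad \kappa_i\,d\sigma=\rho_i\,d\xi\ \text{ on }\Gamma_i. \tag{5}$$

*Generalized solutions.* A solution of (1), (2) is a bounded measurable function $x$ such that each $x_i$ satisfies the integrated form of its equation along almost every $i$-characteristic. Boundary values of $x_i$ are taken along these curves. Let $|\cdot|$ be the maximum norm in $E^n$, and let $L>0$ be a Lipschitz constant of $f$ in $x$. The integral equations define a contraction, with constant $1/2$, in the norm

$$\|x\|=\operatorname*{ess\,sup}_P\ e^{-2L(t-t_0)}|x(s,t)|.$$

Thus the solution exists and is unique. Pointwise relations below hold almost everywhere, and the arguments $(s,t)$ are usually omitted.

## 3. Necessary optimality condition

Fix the boundary controls and consider the starting control $u$, with state $x$. Put $H=\langle\psi,f\rangle-\Phi$, where $\psi$ solves the conjugate problem

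$$D_i\psi_i+(\partial_sa_i)\psi_i=-H_{x_i}(x)\ \text{ in }P,\qquad \kappa_i\psi_i=-G_{x_i}(x)\ \text{ on }\Gamma_i. \tag{6}$$

This linear problem has bounded coefficients and data. The contraction argument, with time reversed, gives a unique bounded solution.

**Theorem 3.1** (Arguchintsev [4]). *Assume* (A1)–(A3), *and let $\{u,x\}$ be an optimal process. Then, for almost every $\xi\in S$,*

$$I(u(\xi),\xi)=\max_{v\in U}I(v,\xi), \tag{7}$$

*where*

$$I(v,\xi)=\sum_{i=1}^n\Bigg\{-\frac{\rho_i}{\kappa_i}\,G(z^i)\Big|_{t=\tau_i}+\int_{t_0}^{\tau_i}\Big[\sum_{j\ne i}\psi_jf_j(z^i)-\Phi(z^i)\Big]\rho_i\,dt\Bigg\}. \tag{8}$$

*The $i$-th term is evaluated on the curve $s=s_i(\xi,t)$, which leaves $P$ at time $\tau_i$. On this curve $z^i=(x_1,\dots,x_{i-1},y_i,x_{i+1},\dots,x_n)$, and $y_i$ solves*

$$\dot y_i=f_i(z^i,s_i(\xi,t),t),\qquad y_i(t_0)=p_i(v,\xi). \tag{9}$$

In the notation of [4], $I(v,\xi)$ is $J(v,\xi)$, the quotient $G/\kappa_i$ is $F\mu$, and the sum over $j\neq i$ is $\langle\tilde\psi^i,\tilde f^i\rangle$. The symbols $\lambda_i$ and $\tau_0$ printed there are read as $a_i$ and $t_0$.

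*Proof.* By (5), formulas (8) and (9) make sense for all $\xi$ outside a null set independent of $v$. Equation (9) is Lipschitz in $y_i$. Hence $y_i$ and $I$ are continuous in $v$ and, for fixed $v$, bounded and measurable. For $v=u(\xi)$, uniqueness gives $z^i=x$.

Fix $v\in U$ and $\eta\in(s_0,s_1)$, and put

$$W(\xi)=I(v,\xi)-I(u(\xi),\xi).$$

Let $\tilde u$ equal $v$ on $S_\varepsilon=(\eta-\varepsilon,\eta]$ and $u$ elsewhere, and let $\tilde x$ be its state. The parameter $\varepsilon$ is small and runs through a sequence tending to zero. The constants $c,C>0$ do not depend on it.

On the band $B_i=\{(s,t)\in P:\ell_i(s,t)\in S_\varepsilon\}$ let $z_i$ be the solution $y_i$ of (9) with $\xi=\ell_i(s,t)$. Outside $B_i$ put $z_i=x_i$. Write $z=(z_1,\dots,z_n)$. In agreement with the theorem, $z^i$ denotes $x$ with only its $i$-th component replaced by $z_i$. Then

$$|z|\le C,\qquad D_iz_i=f_i(z^i)\ \text{ throughout }P,$$

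and the difference $w=\tilde x-z$ has zero initial and boundary data (2).

**Step 1. The uniform estimate.** For $j\ne i$, (4) gives

$$D_j\ell_i=(a_j-a_i)/\rho_i .$$

By (A1), $\ell_i$ is therefore monotone along every $j$-characteristic in $P$, with rate at least $c$. Consequently:

(∗) *For $j\neq i$, a $j$-characteristic lies in $B_i$ during at most one time interval, of length at most $\varepsilon/c$.*

The vectors $z$ and $z^j$ differ only on the bands $B_i$ with $i\ne j$. Hence

$$|D_jw_j|=|f_j(z+w)-f_j(z^j)|\le L|w|+C\sum_{i\ne j}\mathbf 1_{B_i}.$$

Integrate along a $j$-characteristic from its point of entry into $P$ and use (∗). On almost every such curve, up to and including its exit point,

$$|w_j|\le\tfrac12\|w\|\,e^{2L(t-t_0)}+C\varepsilon .$$

Thus $\|w\|\le\frac12\|w\|+C\varepsilon$. Since $\|w\|$ is finite, we obtain

$$|w_j|\le C\varepsilon\quad\text{in }P\text{ and on }\Gamma_j,\qquad j=1,\dots,n. \tag{10}$$

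**Step 2. The exact identity.** Let $\nu$ be area measure on $P$ plus length measure on $\Gamma$. Put $h=H$ in the interior of $P$ and $h=-G$ on $\Gamma$, always with the fixed function $\psi$ from (6). By (1) and (3),

$$J(\tilde u)-J(u)=\iint_P\langle\psi,D\tilde x-Dx\rangle\,ds\,dt-\int[h(\tilde x)-h(x)]\,d\nu . \tag{11}$$

We split $\tilde x-x=w+(z-x)$ in the first integral.

By (4) and (6),

$$D_i(\rho_i\psi_iw_i)=\rho_i\big(\psi_iD_iw_i-H_{x_i}(x)w_i\big).$$

Integrate with respect to $dt\,d\xi$ over the $i$-characteristics in $P$. The entry points contribute zero. By (5) and (6), the exit points contribute $-\int_\Gamma G_{x_i}(x)w_i\,d\sigma$. Summation over $i$ gives

$$\iint_P\langle\psi,Dw\rangle\,ds\,dt=\int\langle h_x(x),w\rangle\,d\nu . \tag{12}$$

The square bracket in (8) is $H(z^i)-\psi_if_i(z^i)$, and $f_i(z^i)-f_i(x)=D_i(z_i-x_i)$. Since $z^i=x$ outside $B_i$, the substitution (5) gives

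$$\int_{S_\varepsilon}W\,d\xi=\sum_i\int[h(z^i)-h(x)]\,d\nu-\iint_P\langle\psi,Dz-Dx\rangle\,ds\,dt . \tag{13}$$

Adding (11) and (13) and using (12), we arrive at

$$J(\tilde u)-J(u)=-\int_{S_\varepsilon}W\,d\xi+\int(R_1+R_2)\,d\nu, \tag{14}$$

where

$$R_1=\langle h_x(x),w\rangle-[h(z+w)-h(z)],\qquad R_2=\sum_i[h(z^i)-h(x)]-[h(z)-h(x)].$$

**Step 3. The limit.** By (10) and the mean value theorem,

$$|R_1|/\varepsilon\le C\max_{0\le\theta\le1}|h_x(z+\theta w)-h_x(x)|.$$

The right side is uniformly bounded. The $n$ characteristics issuing from $(\eta,t_0)$ form a $\nu$-null set, and at any other point $z=x$ for small $\varepsilon$. So the right side tends to zero $\nu$-almost everywhere. Dominated convergence gives $\int R_1\,d\nu=o(\varepsilon)$.

The function $R_2$ is uniformly bounded and vanishes at points that lie in at most one band. Every $j$-characteristic of $B_j$ starts in $B_i$. By (∗), the set $B_i\cap B_j$, $i\neq j$, therefore lies within distance $C\varepsilon$ of $(\eta,t_0)$. It has area $O(\varepsilon^2)$ and misses $\Gamma$ for small $\varepsilon$. Hence $\int R_2\,d\nu=O(\varepsilon^2)$.

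Optimality of $u$ and (14) now yield

$$\frac1\varepsilon\int_{\eta-\varepsilon}^{\eta}W\,d\xi\le o(1).$$

Thus $W(\eta)\le0$ at every interior Lebesgue point of $W$. Apply this to each $v$ in a countable dense subset of $U$ and discard the union of the exceptional null sets. Continuity of $I$ in $v$ gives (7). $\square$

*Boundary controls.* For $u^{(1)}$, use the characteristics with $a_i>0$ that issue from $(s_0,\eta)$, $\eta\in(t_0,t_1)$, and start (9) with $y_i(\eta)=g_i^{(1)}(v,\eta)$. In (8), sum over these $i$ only, integrate from $\eta$, and multiply the $i$-th term by $|\partial_t\ell_i(s_0,\eta)|$. For almost every $\eta$, the optimal value $u^{(1)}(\eta)$ maximizes the resulting function over $U^{(1)}$.

Indeed, a needle on $(\eta-\varepsilon,\eta]$ produces bands $B_i$ only for these $i$. Each is given by an interval of labels of length $O(\varepsilon)$, so Step 1 applies. The extra factor is the Jacobian needed in (13). In Step 3 the overlaps lie within $C\varepsilon$ of $(s_0,\eta)$ and meet $\Gamma$ only on $s=s_0$. There $R_2=0$, because $G$ does not involve $x^+$. The rest of the proof is unchanged, and the case of $u^{(2)}$ is symmetric.

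## 4. An illustrative example

Let $S=T=[0,1]$ and $0\in U\subset[-1,1]$. Let $b\in C^1(\mathbb R)$ have a bounded derivative, with $b(0)=0$. Consider

$$x_{1t}=0,\qquad x_{2t}+x_{2s}=b(x_1),\qquad x_1(s,0)=u(s),\quad x_2(s,0)=x_2(0,t)=0,$$

$$J(u)=\int_0^1\big[x_2(s,1)+x_2(s,1)^2\big]\,ds+\int_0^1x_2(1,t)\,dt .$$

Integration along characteristics gives

$$J(u)=\int_0^1b(u(s))\,ds+\int_0^1\Big(\int_0^sb(u(\xi))\,d\xi\Big)^2ds .$$

For the control $u\equiv0$ we find

$$x=0,\qquad \psi_1=-(1-t)\,b'(0),\qquad \psi_2=-1,\qquad I(v,\xi)=-b(v).$$

The functions used in the proof are

$$z=\big(v\mathbf 1_{S_\varepsilon}(s),\,0\big),\qquad w=\big(0,\ b(v)\operatorname{meas}(S_\varepsilon\cap[s-t,s])\big).$$

Thus $z$ carries the whole large part of the perturbation. Identity (14), whose derivation did not use optimality, becomes

$$J(\tilde u)-J(0)=\varepsilon b(v)+b(v)^2\int_0^1\big(\operatorname{meas}(S_\varepsilon\cap[0,s])\big)^2ds,$$

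and its last term is at most $b(v)^2\varepsilon^2$.

(a) Let $U=\{0,1\}$ and $b(v)=2v^2-v$ on $[-1,1]$. Since $b\ge0$ on $U$, the control $u\equiv0$ is optimal, and it satisfies (7). It violates the pointwise maximum principle, because $\langle\psi(\xi,0),p(v,\xi)\rangle=v$ is largest at $v=1$.

(b) Let $U=[-1,1]$ and $b(v)=-v^2$ on $[-1,1]$. Now $\psi_1=0$, so $u\equiv0$ satisfies the linearized condition $\psi_1(\xi,0)(v-u(\xi))\le0$ for all $v\in U$. But $I(v,\xi)=v^2$, and (7) shows that this control is not optimal.
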